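# The hidden penalty in constrained generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the high-dimensional behavior of the $\ell_1$-constrained generalized eigenvalue problem under Gaussian noise. Although the problem is nonconvex, its value is asymptotically that of a Gaussian sequence problem, for every low-rank signal. When $k$ of $p$ variables are relevant, the noise turns the constraint into an $\ell_1$ penalty of size $\sqrt{2\log(p/k)}$, and the duality gap that the constraint was meant to avoid returns. From this we obtain sharp thresholds, with exact constants, for estimation and for variable selection by $\ell_1$-constrained principal component analysis and discriminant analysis.

## 1 Introduction

When few of many measured variables matter, the $\ell_1$ norm is the standard device for finding them. In linear regression its performance is known precisely. The penalized and constrained forms of the lasso (Tibshirani 1996) have the same solutions, and Wainwright (2009) located the sample size at which they begin to select the $k$ relevant variables out of $p$.

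Multivariate analysis leads instead to nonconvex problems. Given matrices $Q$ and $C$, one may solve the penalized generalized eigenvalue problem

$$v_\lambda=\arg\max_v\{v^\top Qv-\lambda\|v\|_1\}\quad\text{subject to}\quad v^\top Cv\le1,\tag{1}$$

or its constrained counterpart

$$v_\tau=\arg\max_v\{v^\top Qv\}\quad\text{subject to}\quad v^\top Cv\le1,\ \|v\|_1\le\tau.\tag{2}$$

Gaynanova, Booth & Wells (2017) showed that the two differ. As $\lambda$ grows, $v_\lambda$ can drop from a dense vector directly to zero, whereas (2) has very sparse solutions. They traced this to a duality gap and recommended the constraint for variable selection. In principal component analysis (PCA), (2) is the method of Jolliffe et al. (2003) and Witten et al. (2009).

That (2) can select few variables does not mean that it selects the right ones. Vu & Lei (2012) bounded its estimation error up to constants. The selection results of Amini & Wainwright (2009) and Deshpande & Montanari (2016), and the sharp transitions of Feldman et al. (2024), concern other estimators. We know of no sharp threshold for $\ell_1$-constrained PCA. The obstacle is that Gaussian comparison, which is exact for convex programs, gives only an upper bound when a convex function is maximized.

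The aim of this paper is to find exactly when (2) succeeds. We prove that

1. the comparison bound for (2) is asymptotically attained, for every low-rank signal and every well-conditioned correlation matrix $C$;

2. the constraint acts on the relevant variables as a penalty of size $\sqrt{2\log(p/k)}$, and estimation breaks down at the point where the corresponding penalized solution drops to zero;

3. exact variable selection has a sharp threshold, which can lie strictly below the sample size needed with a penalty.

For example, take $n$ observations from $N(0,I+\theta uu^\top)$, where the unit vector $u$ has $k$ non-zero entries of equal magnitude. The thresholds for estimation and selection are

$$n_{\rm est}=\frac{2k\log(p/k)}{(\sqrt{1+\theta}-1)^2},\qquad n_{\rm sel}=\max\Big\{n_{\rm est},\ \frac{2(1+\theta)k}{\theta^2}\big(\sqrt{\log p}+\sqrt{\log k}\big)^2\Big\}.\tag{3}$$

Above each threshold a deterministic $\tau$ succeeds. Below it all values of $\tau$ fail simultaneously.

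The closest earlier idea is due to Chen & Sen (2020). They showed that a pure-noise quadratic form on an $\ell_q$ ball, $1<q<2$, is maximized by one large coordinate together with many small ones. Our near-maximizers have a similar form, but must accommodate an arbitrary signal and two constraints. Exactness of Gaussian comparison is known for nonnegative PCA (Montanari & Richard 2016) and for the spectral error of a sample covariance matrix (Han 2022). Fitting noise by many small coordinates also underlies the analysis of $\ell_1$ interpolation (Koehler et al. 2021). Our proof of selection adapts the primal-dual witness of Wainwright (2009), with an additional argument for global optimality.

Section 2 introduces the model and Section 3 computes the value of (2). Sections 4 and 5 give the thresholds. Section 6 applies them to discriminant analysis and PCA, and Section 7 states their limitations. Proofs are in the Appendix.

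## 2 Generalized eigenvalue problem with Gaussian noise

Let $Q=Y^\top Y$, where
$$Y=M+Z\in\mathbb R^{n\times p}.$$
The signal $M$ is deterministic and has rank $r$. The rows of $Z$ are independent $N(0,C)$, where $C$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$ for a fixed $\kappa$. Two examples motivate the model.

1. In PCA, $Y$ is the data matrix and $C=I$. If the rows are $N(0,I+\theta uu^\top)$, then $M=\sqrt\theta\,\xi u^\top$ conditionally on a vector of scores $\xi\sim N(0,I_n)$.

2. In discriminant analysis with $G$ groups and known within-group covariance $C$, the rows of $Y$ are $n=G-1$ orthonormal contrasts of the scaled group means $\sqrt{n_g}\,\bar x_g$. Then $Q$ is proportional to the between-group covariance matrix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $K_\tau$ for the feasible set of (2), and $v_\tau$ for any global maximizer. Put
$$\sigma(v)=\sqrt{n+\|Mv\|^2},$$
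so that $\sigma(v)^2=\mathbb E\,v^\top Qv$ when $v^\top Cv=1$. Limits are taken as $p\to\infty$, and $n$ and $M$ may depend on $p$ arbitrarily. "With high probability" means with probability tending to one.

## 3 Value of the constrained problem

We compare the square root of the optimal value of (2) with a problem in which the noise is a single vector $g\sim N(0,C)$:
$$\Phi(\tau)=\max_{v\in K_\tau}\|Yv\|,\qquad \Psi(\tau)=\mathbb E\max_{v\in K_\tau}\{\sigma(v)+g^\top v\}.$$

**Theorem 1.** *Let $\tau\ge1$ and $\Gamma=\Psi(\tau)-\sqrt n$. For a constant $c_\kappa$ depending only on $\kappa$,*
$$\mathbb E|\Phi(\tau)-\Psi(\tau)|\le c_\kappa\Big\{(\tau+\sqrt r)\sqrt{\log(2+\Gamma/\tau)}+\Gamma/\tau\Big\}.$$
*In particular, if $\tau\to\infty$, $\tau^2/p\to0$ and $r=O(\tau^2)$, then*
$$\frac{\Phi(\tau)-\sqrt n}{\Psi(\tau)-\sqrt n}\to1\quad\text{in probability.}$$

The theorem assumes nothing about the sparsity or strength of the signal, or about $n$.

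From now on $C=I$, and the non-zero columns of $M$ lie in $S=\{1,\dots,k\}$, where $k\to\infty$ and $k/p\to0$. Let $N$ be the complement of $S$, and let $v_S$ and $v_N$ be the corresponding parts of $v$. Define
$$\mu=\sqrt{2\log(p/k)},\qquad \omega=\frac{\|M\|^2}{\sqrt{n+\|M\|^2}},\qquad \Pi(\tau)=\max_{v\in K_\tau}\{\sigma(v)-\mu\|v\|_1\}.$$
The number $\omega$ measures the signal, since $\max_{\|v\|\le1}\sigma(v)-\sqrt n$ lies between $\omega/2$ and $\omega$.

**Theorem 2.** *Fix $A\ge1$. Uniformly over $\sqrt k/A\le\tau\le A\sqrt k$ and over solutions $v_\tau$,*
$$\Phi(\tau)=\Pi(\tau)+\mu\tau+o_P(\mu\sqrt k+\omega),$$
$$\sigma(v_{\tau,S})-\mu\|v_{\tau,S}\|_1=\Pi(\tau)+o_P(\mu\sqrt k+\omega).$$

Thus the relevant part of the constrained sample solution asymptotically solves a *penalized* population problem. Each unit of $\ell_1$ norm can earn $\mu$ by being spread over irrelevant variables, at almost no cost in $\ell_2$ norm. The signal has to compete with this return.

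## 4 Threshold for estimation

For the rest of the paper $M=\beta a u^\top$, with $\beta>0$ and unit vectors $a$ and $u$. We assume that $|u_j|$ is proportional to $f(j/k)$ for $j\in S$, where $f$ is a fixed positive, continuous, nonincreasing function on $[0,1]$. Constant $f$ gives loadings of equal magnitude. Put $h(x)=\sqrt{n+\beta^2x^2}-\sqrt n$, so that $\sigma(v)=\sqrt n+h(u^\top v)$.

The maximizer of $\sigma(v)-\lambda\|v\|_1$ over the unit ball drops to zero at
$$\lambda_0=\max_{0<\|v\|\le1}\frac{\sigma(v)-\sqrt n}{\|v\|_1}.$$
This is a population version of the drop found by Gaynanova et al. (2017). It governs the entire constrained path.

**Theorem 3.** *(a) If $\liminf\lambda_0/\mu>1$ and $\tau=\sqrt k$, then there is $c>0$ such that $|u^\top v_\tau|\ge c$ with high probability. If also $f$ is constant, then $|u^\top v_\tau|\to1$ in probability.*

*(b) If $\limsup\lambda_0/\mu<1$ and $n=O(k\mu^2)$, then $\sup_{\tau>0}|u^\top v_\tau|\to0$ in probability.*

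Even above this threshold, the very sparse solutions that (2) makes available may consist of noise. The next result locates the point of the path at which the signal enters.

**Corollary 1.** *Let $f$ be constant, $\tau\to\infty$ and $\tau\le\sqrt k$. Put*
$$\Theta=\frac{h(\tau/\sqrt k)/\tau+\sqrt{2\log(k/\tau^2)}}{\sqrt{2\log(p/\tau^2)}}.$$
*Then $\|v_{\tau,S}\|_1/\tau$ tends in probability to $0$ if $\limsup\Theta<1$, and to $1$ if $\liminf\Theta>1$.*

## 5 Threshold for variable selection

Let $s=\operatorname{sign}(u)$ and $u_{\min}=\min_{j\in S}|u_j|$. We say that $v$ *selects correctly* if $\operatorname{sign}(v)=\pm s$. For $0<t<u_{\min}$ define
$$v(t)=\frac{u-ts}{\|u-ts\|},\qquad b(t)=\frac{\beta^2\,u^\top v(t)}{\sigma(v(t))},$$
$$\gamma(t)=\inf\Big\{\frac{\sigma(v(t))-\sigma(v)}{\|v(t)\|_1-\|v\|_1}:\ \|v\|\le1,\ \|v\|_1<\|v(t)\|_1\Big\}.$$
Here $v(t)$ is the soft-thresholded signal. The number $\gamma(t)$ is the largest penalty at which no vector of smaller $\ell_1$ norm is preferred to it. Let
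$$\Lambda=\sup_{0<t<u_{\min}}\min\Big\{\frac{b(t)\,t}{\sqrt{2\log p}},\ \frac{b(t)(u_{\min}-t)}{\sqrt{2\log k}},\ \frac{\gamma(t)}{\sqrt{2\log(p/k)}}\Big\}.\tag{4}$$

**Theorem 4.** *(a) If $\liminf\Lambda>1$, there is a deterministic $\tau$ such that, with high probability, $v_\tau$ is unique up to sign and selects correctly.*

*(b) If $\limsup\Lambda<1$, then with high probability no solution of (2), for any $\tau$, selects correctly.*

The first two ratios in (4) exclude false positives and false negatives, and have counterparts for the lasso. The third comes from nonconvexity. It ensures that a stationary point with the correct signs is the global maximum. For constant $f$ we have $v(t)=u$, and the convexity of $h$ gives
$$\lambda_0=\gamma(t)=\frac{h(1)}{\sqrt k},\qquad \Lambda=\frac1{\sqrt k}\min\Big\{\frac{\omega}{\sqrt{2\log p}+\sqrt{2\log k}},\ \frac{h(1)}{\mu}\Big\}.\tag{5}$$

With a penalty, the requirement on $h(1)$ is stronger: $\log p$ replaces $\log(p/k)$.

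**Corollary 2.** *Let $f$ be constant and $q\ge1$. Suppose $\limsup h(1)/\sqrt{2k\log p}<1$. Then with high probability no maximizer of $\|Yv\|^q-\lambda\|v\|_1$ over the unit ball, for any $\lambda\ge0$, selects correctly.*

The case $q=2$ is (1). The case $q=1$ is the criterion of Shen & Huang (2008) and Journée et al. (2010).

## 6 Applications

### 6.1 Fisher's Linear Discriminant Analysis

Take two groups of sizes $n_1$ and $n_2$, with mean difference $d$ proportional to $u$. Then $n=1$ and $\beta^2=n_1n_2\|d\|^2/(n_1+n_2)$. Near the threshold $\beta\to\infty$, so $h(x)=\beta|x|+O(1)$ and the third ratio in (4) is asymptotically no smaller than the first. Theorem 4 reduces to the threshold
$$\beta u_{\min}=\sqrt{2\log p}+\sqrt{2\log k}.$$
This agrees with the known optimal boundary for selection in the Gaussian sequence model (Butucea et al. 2018). Theorems 3 and 4 also cover any number of groups with collinear means.

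### 6.2 Principal Component Analysis

Here $\beta^2=\theta\|\xi\|^2=n\theta(1+o_P(1))$. For fixed $\theta$, both $\lambda_0$ and $\Lambda$ are asymptotically proportional to $\sqrt n$. Theorems 3 and 4 therefore give a critical sample size for every profile $f$.

**Corollary 3.** *Let $f$ be constant, fix $\theta,\varepsilon>0$, and let $n\to\infty$. Define $n_{\rm est}$ and $n_{\rm sel}$ by (3).*

1. *If $n\ge(1+\varepsilon)n_{\rm est}$, then $|u^\top v_{\sqrt k}|\to1$ in probability. If $n\le(1-\varepsilon)n_{\rm est}$, then $\sup_\tau|u^\top v_\tau|\to0$ in probability.*

2. *If $n\ge(1+\varepsilon)n_{\rm sel}$, then a deterministic $\tau$ selects correctly with high probability. If $n\le(1-\varepsilon)n_{\rm sel}$, then with high probability no $\tau$ does.*

Suppose $k=\lfloor p^\alpha\rfloor$ with $0<\alpha<1$. By Corollary 2, selection with a penalty needs asymptotically at least $2k\log p/(\sqrt{1+\theta}-1)^2$ observations. This exceeds $n_{\rm sel}$ by a constant factor whenever $\alpha<1/(1+\theta)$. The recommendation of Gaynanova et al. (2017) is therefore justified in this range, even against the criterion with $q=1$.

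The constraint nevertheless has its own restriction on sparsity. Since $h(x)\le\beta^2x^2/(2\sqrt n)$, Corollary 1 shows that a growing budget $\tau\le\sqrt k$ is spent on relevant variables only when $\tau^2$ is at least of order $k^2\log p/(n\theta^2)$. A unit vector with $\ell_1$ norm $\tau$ has at least $\tau^2$ non-zero components.

The hidden penalty also makes (2) statistically suboptimal. Consider exhaustive search over the $2^k\binom pk$ possible vectors $u$. The $\chi^2$ tail bound and a union bound over candidates nearly orthogonal to $u$ show that it attains non-vanishing correlation once
$$n\ge(1+\varepsilon)\frac{2k\log(p/k)}{\theta-\log(1+\theta)};$$
see Perry et al. (2018) for calculations of this kind. The ratio of $n_{\rm est}$ to the fraction on the right lies strictly between $1$ and $2$, and tends to $2$ as $\theta\to0$.

## 7 Discussion

Our results concern global maximizers. The sample sizes in (3) are in general below those at which efficient algorithms are believed to exist (Berthet & Rigollet 2013), so the positive statements should not be read as guarantees for local ascent. The limits are approached slowly, since relative errors decay only with $\log(p/k)$ and $\log k$. Theorem 1 allows correlated noise and several components, but the thresholds assume $C=I$ and one component with loadings of comparable size. We have not treated an estimated $C$, non-Gaussian noise, or $k$ proportional to $p$.

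## Appendix

### Gaussian tools.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$, $f$ and the fixed constants in the hypotheses. We write $\|v\|_C^2=v^\top Cv$. The following facts are standard (Gordon 1985, Vitale 2000, Vershynin 2018).

**(G1)** A 1-Lipschitz function of standard Gaussian variables has variance at most one. It exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.

**(G2)** Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

**(G3)** Let $X$ be an $n\times m$ standard Gaussian matrix, and let $T$ be a compact subset of the ball of radius $x$ in $\mathbb R^m$. The maximum and the minimum of $\max_{d\in T}w^\top Xd$ over unit vectors $w$ have expectations within $x\sqrt n$ of the expectation for a fixed $w$. Also $\|X^\top X-nI\|\lesssim\sqrt{nm}+m$ with probability at least $1-2e^{-m}$.

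**(G4)** For $\xi\sim N(0,1)$ and $t,l\ge0$, we have $\mathbb E(|\xi|-t-l)_+^2\le\mathbb P(|\xi|>t)e^{-l^2/2}$. The average of the $m$ largest of $m'$ independent copies of $\xi$, or of $|\xi|$, has expectation $\sqrt{2\log(m'/m)}+O(1)$.

By concavity of the square root,
$$\sigma(xv)-\sqrt n\ge x^2\{\sigma(v)-\sqrt n\},\qquad 0\le x\le1.\tag{6}$$
For $\tau\ge1$, every extreme point of $K_\tau$ has $\|v\|_C=1$. Indeed, an extreme point inside the ellipsoid would be a vertex $\pm\tau e_j$ of the $\ell_1$ ball, and $\|\tau e_j\|_C=\tau$.

**Lemma 1.** *For compact $T\subset\{\|v\|_C=1\}$ and continuous $\psi$,*
$$\mathbb E\max_T\{\|Yv\|-\psi(v)\}\le\mathbb E\max_T\{\sigma(v)+g^\top v-\psi(v)\}+1+\sqrt r.$$

*Proof.* This is the Chevet–Gordon argument. For unit $w$, compare $w^\top Zv$ with $\zeta^\top w+g^\top v$, where $\zeta\sim N(0,I_n)$ is independent of $g$. The increment variances of the second process exceed those of the first by $2(1-w^\top w')(1-v^\top Cv')\ge0$. By (G2), the left side is at most $\mathbb E\max_T\{\|Mv+\zeta\|+g^\top v-\psi(v)\}$. If $P_M$ projects onto the range of $M$, then
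$$\|Mv+\zeta\|\le\sigma(v)+(\|\zeta\|-\sqrt n)_++\|P_M\zeta\|.$$
The last two terms have expectations at most $1$ and $\sqrt r$. □

Suppose $C=I$, $r\le m\to\infty$, and the weights $t_j\ge0$ satisfy $\sum_je^{-t_j^2/2}\le2m$. Take $\psi(v)=\sigma(v)+\sum_jt_j|v_j|$ on the unit sphere. By Cauchy–Schwarz and (G4), the expected maximum on the right of Lemma 1 is at most $\sqrt{2m}$. By (G1) and homogeneity, with high probability
$$\|Yv\|\le\sqrt{n\|v\|^2+\|Mv\|^2}+\sum_jt_j|v_j|+4\sqrt m\,\|v\|\quad\text{for all }v.\tag{7}$$
In particular, in the setting of Theorem 2,
$$\|Yv\|\le\sqrt{n\|v\|^2+\|Mv\|^2}+\mu\|v_N\|_1+4\sqrt k\,\|v\|\quad\text{for all }v.\tag{8}$$

### Proofs.

*Proof of Theorem 1.* Let $\Xi$ be the expression in braces in the statement. The maximum defining $\Phi$ is attained at an extreme point, so Lemma 1 gives $\mathbb E\Phi\le\Psi+1+\sqrt r$. Since $\operatorname{Var}\Phi\le1$, it suffices to show that $\Phi\ge\Psi-O(\Xi)$ with probability at least $1/2$.

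Put $\varepsilon=\varepsilon_0/(2+\Gamma/\tau)$ and $\delta=c_1(\varepsilon+1/\tau)$. Here $c_1$ is chosen large and then $\varepsilon_0$ small, both depending only on $\kappa$. Then $\varepsilon\Gamma\le\tau$ and $\delta\Gamma\lesssim\Xi$. If $\delta\ge1$, the bound $\Phi\ge\|Ye_1\|$ suffices, so assume $\delta<1$.

Let $R=\max_{K_\tau}\|Mv\|$. Testing $\Psi$ with a fixed vector, and with the vectors $\pm e_j$, gives
$$\Gamma\ge\frac{R^2}{2\sqrt{n+R^2}},\qquad\Gamma\gtrsim\sqrt{\log p}.\tag{9}$$

**Step 1: fixing the signal.** Cover the ball of radius $R$ in the range of $M$ by at most $(3/\varepsilon)^r$ balls of radius $\varepsilon R$. Their preimages cover $K_\tau$ by compact convex subsets. On each subset $\sigma$ varies by at most $4\varepsilon\Gamma$, by (9).

By (G1), exchanging the expectation with the maximum over these subsets costs at most $\sqrt{2r\log(3/\varepsilon)}$. Choose the best subset, and let $v^*$ be $1-\delta$ times the maximizer of $g^\top v$ over it. Convexity and (6) show that $\bar v=\mathbb Ev^*$ satisfies
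$$\{\sigma(\bar v)-\sqrt n\}+\mathbb Eg^\top v^*\ge\Gamma-O(\Xi).\tag{10}$$
Both terms on the left lie in $[0,\Gamma]$.

**Step 2: making the random part small.** Let $a_j^\pm=\mathbb E(v_j^*)_\pm$, $a_j=a_j^++a_j^-$ and $b_j^2=\mathbb E(v_j^*)^2$. Then $\sum a_j\le(1-\delta)\tau$ and $\sum b_j^2\le\kappa$. With the convention $0/0=0$, set
$$\pi_j=\min\Big\{\frac12,\ \max\Big(\frac{a_j^2}{\varepsilon^2b_j^2},\frac1p\Big)\Big\},$$
and define $t_j\ge0$ by $\mathbb P(g_j>t_j)=\pi_j$. If $\pi_j=1/2$, let $\varphi_j=\bar v_j$. Otherwise let
$$\varphi_j=\frac{a_j^+\mathbb 1\{g_j>t_j\}-a_j^-\mathbb 1\{g_j<-t_j\}}{\pi_j}.$$
In both cases $\mathbb E\varphi_j=\bar v_j$, $\mathbb E|\varphi_j|\le a_j$ and $\mathbb Eg_j\varphi_j\ge t_ja_j$. In the second case $\mathbb E\varphi_j^2\le\varepsilon^2b_j^2$ and $\mathbb Eg_j^2\varphi_j^2\lesssim\varepsilon^2b_j^2\log p$.

With $l=2\sqrt{\log(1/\varepsilon)}$, Cauchy–Schwarz and (G4) give
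$$\mathbb Eg_jv_j^*\le(t_j+l)a_j+\varepsilon b_j\sqrt{2\pi_j}\le(t_j+l+\sqrt2)a_j+b_j\sqrt{2/p}.$$
Hence $d(g)=\varphi-\bar v$ satisfies
$$\mathbb Eg^\top d\ge\mathbb Eg^\top v^*-O(\Xi).\tag{11}$$

For square-integrable $\psi_j$ we have $\operatorname{Var}\sum\psi_j(g_j)\le\kappa\sum\operatorname{Var}\psi_j(g_j)$. This follows by Hermite expansion, because every entrywise power of $C$ of positive integer order has norm at most $\kappa$. Using $\|Me_j\|\le R$ and (9), we obtain
$$\mathbb E\|d\|_C^2\lesssim\varepsilon^2,\quad\mathbb E\|Md\|^2\lesssim\varepsilon^2R^2,\quad\operatorname{Var}\|\varphi\|_1\lesssim1,\quad\operatorname{Var}(g^\top d)\lesssim\tau^2.\tag{12}$$

**Step 3: realizing $g$ from $Z$.** The line through $\bar v$ in direction $e_1$ meets $\{\|v\|_C=1\}$ twice. By convexity, one of these points, $v_0$, has $\sigma(v_0)\ge\sigma(\bar v)$. Also $\|v_0-\bar v\|_1\le2$ and $\|Mv_0\|\le3R$.

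Let $\zeta=Zv_0$ and $w=Yv_0/\|Yv_0\|$. The matrix $Z'=Z-\zeta(Cv_0)^\top$ is independent of $\zeta$. With an independent $\xi\sim N(0,1)$, the vector
$$g=Z'^\top w+\xi Cv_0$$
has law $N(0,C)$. Put $d=d(g)$, $\alpha=v_0^\top Cd$, $d'=d-\alpha v_0$ and $x=v_0+d$. Then $\|x\|_C^2=(1+\alpha)^2+\|d'\|_C^2$, and
$$w^\top Yx=(1+\alpha)\|Yv_0\|+g^\top d-\alpha\xi+w^\top Md'.$$
Given $\zeta$ and $g$, the vector $(I-ww^\top)Yx$ is Gaussian with covariance $\|d'\|_C^2(I-ww^\top)$. Its norm therefore stochastically dominates $\|d'\|_C\,\chi_{n-1}$.

By (12) and Chebyshev's inequality, the following hold together with probability at least $1/2$:

- $\|d\|_C\lesssim\varepsilon$, $\|Md'\|\lesssim\varepsilon R$ and $\|x\|_1\le(1-\delta)\tau+O(1)$;
- $g^\top d\ge\mathbb Eg^\top d-O(\tau)$, $|\xi|\lesssim1$ and $\|P_M\zeta\|\lesssim\sqrt r$;
- $\|Yv_0\|\ge\sigma(v_0)-O(1)$ and $\|Yv_0\|\gtrsim\sqrt n$;
- $\|(I-ww^\top)Yx\|\ge\|d'\|_C(\sqrt n-O(1))$.

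On this event $\|x\|_C=1+O(\varepsilon)$, so $x/\|x\|_C\in K_\tau$ by the choice of $c_1$. Moreover, by (9),
$$|w^\top Md'|\le\|P_Mw\|\,\|Md'\|\lesssim\varepsilon R\min\{1,(R+\sqrt r)/\sqrt n\}\lesssim\varepsilon(\Gamma+\sqrt r)\lesssim\Xi.$$
Cauchy–Schwarz, followed by (10) and (11), gives
$$\begin{aligned}\|x\|_C\|Yx\|&\ge(1+\alpha)w^\top Yx+\|d'\|_C\|(I-ww^\top)Yx\|\\&\ge\sqrt n\,\|x\|_C^2+(1+\alpha)^2\{\sigma(\bar v)-\sqrt n\}+(1+\alpha)\mathbb Eg^\top v^*-O(\Xi)\\&\ge\sqrt n\,\|x\|_C^2+\Gamma-O(\Xi).\end{aligned}$$
Dividing by $\|x\|_C^2$ proves the bound.

Finally, if $\tau^2/p\to0$, then (G2) and (G4) give $\Gamma\gtrsim\tau\sqrt{\log(p/\tau^2)}$. So $\Xi=o(\Gamma)$ under the stated conditions. □

In the remaining proofs, statements hold on events of probability tending to one, and $o(\cdot)$ terms are uniform over the vectors and parameters considered.

*Proof of Theorem 2.* By (8), every solution $v$ satisfies
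$$\Phi(\tau)\le\sigma(v_S)-\mu\|v_S\|_1+\mu\tau+4\sqrt k\le\Pi(\tau)+\mu\tau+4\sqrt k.$$
Both claims therefore follow from a matching lower bound on $\Phi$.

Let $v$ attain $\Pi(\tau)$. Spread the unused budget $D=\tau-\|v\|_1$ equally over the $\lceil k\mu^2\rceil$ coordinates with largest $|g_j|$, using their signs, and call the result $d$. Then $\|d\|\le A/\mu$, and $\mathbb Eg^\top d=(1+o(1))\mu D$ by (G4). Testing $\Psi$ with $(v+d)/(1+A/\mu)$ and using (6) gives
$$\Psi(\tau)\ge\Pi(\tau)+\mu\tau-o(\mu\sqrt k+\omega).$$
Since $r\le k$ and $\Gamma\lesssim\mu\sqrt k+\omega$, Theorem 1 transfers this bound to $\Phi(\tau)$.

For uniformity, note that $\Phi$ is nondecreasing. By (6), replacing $\tau$ by $x\tau$ with $x\le1$ multiplies $\Pi(\tau)+\mu\tau-\sqrt n$ by at least $x^2$. An arbitrarily fine finite geometric grid of values of $\tau/\sqrt k$ therefore suffices. □

For rank-one signals we assume, by symmetry, that $u\ge0$. Expanding $Y_S^\top Y_S$ and using (G3) gives
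$$Q_{SS}=nI+\beta^2uu^\top+E,\qquad\|E\|\lesssim\sqrt k\,(\sqrt n+\beta+\sqrt k).\tag{13}$$

*Proof of Theorem 3.* (a) We have $u_j\asymp k^{-1/2}$ on $S$, $h(x)\le\omega|x|$ for $|x|\le1$, and $h(1)\ge\omega/2$. Hence $\lambda_0\asymp\omega/\sqrt k$.

Let $v$ attain $\lambda_0$, and let $m=\lceil\delta k\rceil$ for a small fixed $\delta$. If $\|v\|_1<\sqrt m$, let $v'$ be the unit vector with equal positive entries on the first $m$ coordinates. Since $h(x)/x$ increases, (6) gives
$$\lambda_0\le\frac{h(u_1\sqrt m)}{\sqrt m}\le\Big(\frac{u_1}{u_m}\Big)^2\frac{h(u^\top v')}{\|v'\|_1}.$$
By continuity of $f$, the factor $u_1/u_m$ is as close to one as we wish. In either case, some vector in $K_{\sqrt k}$ with $\ell_1$ norm at least $\sqrt m$ nearly attains $\lambda_0$. Thus
$$\Pi(\sqrt k)-\sqrt n\gtrsim\omega\gtrsim\mu\sqrt k.$$
Theorem 2 now gives $h(u^\top v_\tau)\gtrsim\omega$, and so $|u^\top v_\tau|\gtrsim1$.

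If $f$ is constant, then $h(u^\top v)-\mu\|v\|_1\le|u^\top v|\{h(1)-\mu\sqrt k\}$ on the unit ball, with equality at $u$. Theorem 2 gives $|u^\top v_\tau|\to1$.

(b) We have $\beta\le\sqrt n+h(1)\lesssim\mu\sqrt k$, and hence $\|Y_S\|\lesssim\mu\sqrt k$. Put $U=p/k$. For fixed $\delta\in(0,1)$, let $A_\delta(w)$ be the average of the $\lceil kU^\delta\rceil$ largest absolute entries of $Z_N^\top w$. This is the support function of a set of radius at most $(kU^\delta)^{-1/2}$, evaluated at $Z_N^\top w$. By (G1), (G3) and (G4),
$$A_\delta(w)=(\sqrt{1-\delta}+o(1))\mu\quad\text{uniformly over unit }w.\tag{14}$$
Fix $\delta$ with $\sqrt{1-4\delta}>\limsup\lambda_0/\mu$. Let $v$ be any solution. We may take $\tau=\|v\|_1$.

**Large $\tau$.** Suppose $\tau^2\ge3kU^{2\delta}$, and let $w=Yv/\|Yv\|$. The KKT conditions read $Y^\top w=\nu v+\lambda z$, with $\nu,\lambda\ge0$ and $z\in\partial\|v\|_1$. Thus
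$$\nu|v_j|=(|(Y^\top w)_j|-\lambda)_+.$$
The vector $v_N$ has at least $\tau^2-k$ non-zero entries, so $\lambda\le A_{2\delta}(w)$. It follows from (14) that
$$\nu\ge\sqrt{kU^\delta}\,\{A_\delta(w)-\lambda\}\gtrsim\mu\sqrt k\,U^{\delta/2}.$$
Hence $\|v_S\|\le\|Y_S\|/\nu=o(1)$.

**Moderate $\tau$.** Suppose $\tau^2<3kU^{2\delta}$. Then $\Phi(\tau)\lesssim\mu\sqrt k\,U^\delta$ by (8). Let $D=\|v_S\|_1-\|v_S\|\le\sqrt k$. We bound $\Phi(\tau)-\Phi(\tau-D)$ from both sides.

Take $v'\in K_{\tau-D}$ and a unit vector $w$ with $w^\top Yv'=\Phi(\tau-D)$. Add to $v'$ the budget $D$, spread equally and with matching signs over the coordinates defining $A_{4\delta}(w)$. The added vector has norm at most $U^{-2\delta}$. Dividing by $1+U^{-2\delta}$ gives
$$\Phi(\tau)\ge\Phi(\tau-D)+\sqrt{1-4\delta}\,\mu D-o(\mu\sqrt k).\tag{15}$$

For the other side, define
$$F(y,x_1,x_2)=\max\{\|y+Z_Nd\|:\|d\|_1\le x_1,\ \|d\|\le x_2\},\qquad x_1\le\sqrt p,\ x_2\le1.$$
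This function is 1-Lipschitz in $y$ and in $Z_N$. It is Lipschitz in each $x_i$ with constant $\|Z_N\|\lesssim\sqrt p$. Its expectation depends on $y$ only through $\|y\|$.

Condition on $Y_S$. The ellipsoid $\{Y_Sx:\|x\|\le1\}$ has a $\sqrt k$-net of size $(c\mu)^k$. Apply (G1) on this net and on a grid of mesh $1/p$ for $(x_1,x_2)$. Since $k\log\mu+\log p=o(k\mu^2)$, all $y,y'$ in the ellipsoid satisfy
$$F(y,x_1,x_2)\le F(y',x_1,x_2)+\big|\|y\|-\|y'\|\big|+o(\mu\sqrt k).$$

Take $y=Yv_S$, $y'=\|v_S\|Ye_1$, $x_1=\|v_N\|_1$ and $x_2=\|v_N\|$. The left side is at least $\Phi(\tau)$, and $F(y',x_1,x_2)\le\Phi(\tau-D)$. In (13) we have $\|E\|\lesssim k\mu$, so the definition of $\lambda_0$ gives $\big|\|y\|-\|y'\|\big|\le\lambda_0D+o(\mu\sqrt k)$. Therefore
$$\Phi(\tau)\le\Phi(\tau-D)+\lambda_0D+o(\mu\sqrt k).$$
Together with (15) this forces $D=o(\sqrt k)$. Hence $|u^\top v|\le\|u\|_\infty(D+1)=o(1)$. □

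*Proof of Corollary 1.* Consider the convex function
$$V(x)=h(x/\sqrt k)+x\sqrt{2\log(k/\tau^2)}+(\tau-x)\sqrt{2\log(p/\tau^2)},$$
for which $V(\tau)/V(0)=\Theta$. Apply (7) with $m=\tau^2$, using the two square roots as weights on $S$ and $N$. This gives $\Phi-\sqrt n\le V(\|v_{\tau,S}\|_1)+4\tau$, where $\tau=o(V(0))$.

Now test $\Psi$ with the unit vector having equal positive entries on the $\lfloor\tau^2\rfloor$ largest $g_j$, first in $N$ and then in $S$. By (G4), (6) and Theorem 1,
$$\Phi-\sqrt n\ge(1-o(1))\max\{V(0),V(\tau)\}.$$
By convexity, $\|v_{\tau,S}\|_1$ must be within $o(\tau)$ of the endpoint at which $V$ is larger. □

**Preliminaries for Theorem 4.** Let $L=\operatorname{span}(u,s)\subset\mathbb R^S$, and let $P$ project onto its orthogonal complement in $\mathbb R^S$. If $f$ is constant, $L$ is a line. Otherwise the distance from $u$ to $\operatorname{span}(s)$ is bounded away from zero. In both cases
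$$\|x\|_\infty\lesssim\|x\|/\sqrt k\quad(x\in L),\qquad\|v(t)-v(t')\|\lesssim\sqrt k\,|t-t'|.\tag{16}$$
It follows that $\|v(t)\|_1\asymp\sqrt k$, $\rho(t):=u^\top v(t)\asymp1$, $\sigma(v(t))\asymp\sigma(u)$ and $b(t)\asymp\omega$. The function $\sigma$ is $\omega$-Lipschitz on the unit ball. Also $\beta^2=\omega\sigma(u)$ and $\omega\le\sigma(u)$. Thus (13) gives $\|E\|=o(\beta^2)$ whenever $\omega/\sqrt k\to\infty$.

Suppose $v\in\mathbb R^S$ satisfies the stationarity equation
$$Q_{SS}v=(n+\nu)v+\lambda s.\tag{17}$$
Write $v=x+y$ with $x\in L$ and $y=Pv$. Then
$$(\nu I-PE)y=PZ_S^\top Yx,\qquad\|PZ_S^\top Yx\|=(1+o(1))\sqrt k\,\|Yx\|.\tag{18}$$
The second relation is uniform in $x\in L$, because $Z_SP$ is independent of the restriction of $Y$ to $L$, which has rank at most two. Finally, the law of $Y_S$ is invariant under orthogonal maps of $\mathbb R^S$ that fix $L$ pointwise.

**Lemma 2.** *We have $\gamma(t)\ge b(t)t/2$. Suppose further that $t\asymp k^{-1/2}$, $0\le\lambda\lesssim\omega/\sqrt k$ and $0<\delta<1$. Let $v'\in\mathbb R^S$ be a unit vector with $\|v'-v(t)\|\lesssim\delta$ that maximizes $\sigma(v)-\lambda\|v\|_1$ over $K_{\|v'\|_1}$ to within $\delta\omega$. Then*
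$$\gamma(t)\ge(1-O(\sqrt\delta))\min\{\lambda,b(t)t\}.$$

*Proof.* Let $\|v\|\le1$ and $D=\|v(t)\|_1-\|v\|_1>0$. Then
$$|u^\top v|\le\|u-ts\|+t\|v\|_1=\rho(t)-tD.$$
Consequently
$$\frac{\sigma(v(t))-\sigma(v)}D\ge b(t)t\Big(1-\frac{tD}{2\rho(t)}\Big)\ge\frac{b(t)t}2.$$
This proves the first claim, and gives the required bound when $D\le\sqrt{\delta k}$.

If $D>\sqrt{\delta k}$ and $\delta$ is small, then $v\in K_{\|v'\|_1}$. The hypothesis gives $\sigma(v(t))-\sigma(v)\ge\lambda D-O(\delta\omega)$. The slope is therefore at least $\lambda-O(\sqrt\delta\,\omega/\sqrt k)$. It is also at least $b(t)t/2\gtrsim\omega/\sqrt k$, and the claim follows. □

*Proof of Theorem 4(a).* The hypothesis implies $\omega\gtrsim\sqrt{k\log p}$, so $\|E\|=o(\beta^2)$.

We first find a fixed $\eta\in(0,1)$ and an interval $[t_-,t_+]$ on which all three ratios in (4) exceed $1+\eta$, with
$$t_-\asymp t_+-t_-\asymp u_{\min}-t_+\asymp k^{-1/2}.$$
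If $\omega/\sqrt{k\log p}$ exceeds a large constant, take $[u_{\min}/3,2u_{\min}/3]$. Otherwise choose $t_1$ at which the ratios exceed $1+2\eta$. The first ratio gives $t_1\asymp k^{-1/2}$. For small fixed $\delta$, the interval $[(1-2\delta)t_1,(1-\delta)t_1]$ works, by (16) and Lemma 2 with $v'=v(t_1)$ and $\lambda=(1+2\eta)\mu$.

**Step 1: a candidate.** For $t$ in this interval put
$$\nu=\nu(t)=\beta^2(1-t\|u\|_1)=\sigma(v(t))\,b(t)\,\|u-ts\|.$$
Both $\nu$ and $\beta^2-\nu$ are of order $\beta^2$, and $(\beta^2uu^\top-\nu I)v(t)=\beta^2\rho(t)t\,s$. Let $\tilde v(t)=x+y$ be the unit vector in the direction of $(\beta^2uu^\top-\nu I+E)^{-1}s$. It satisfies (17). Since $\|E\|=o(\beta^2)$, and by (18),
$$\begin{gathered}\|\tilde v(t)-v(t)\|=o(1),\qquad\lambda=(1+o(1))\sigma(v(t))b(t)t,\\ \|y\|=(1+o(1))\sqrt k\,\sigma(v(t))/\nu.\end{gathered}\tag{19}$$

Let $t_0$ be the midpoint of the interval. If $f$ is not constant, put $\tau=\|v(t_0)\|_1$. In this case $\|v(t)\|_1$ has derivative of order $-k$. If $f$ is constant, put $\tau^2=k\{1-k\sigma(u)^2/\nu(t_0)^2\}$. In this case $(s^\top\tilde v)^2=k(1-\|y\|^2)$, and the ratios $\nu(t_\pm)/\nu(t_0)$ are bounded away from one.

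In both cases (19) gives $s^\top\tilde v(t_-)>\tau>s^\top\tilde v(t_+)$. Let $t$ be the smallest point of the interval with $s^\top\tilde v(t)=\tau$, and write $\tilde v=\tilde v(t)$.

**Step 2: signs and dual feasibility.** The choice of $t$ depends only on $Y_S$ and is unchanged by orthogonal maps fixing $L$. Hence $y/\|y\|$ is uniform on the sphere of $L^\perp$, and
$$\|y\|_\infty\le(1+o(1))\sigma(v(t))\sqrt{2\log k}/\nu.$$
By (16) and (19),
$$\min_{j\in S}x_j=(1+o(1))\sigma(v(t))b(t)(u_{\min}-t)/\nu.$$
The second ratio in (4) shows that $\tilde v$ is positive on $S$. In particular $\|\tilde v\|_1=\tau$. Since $Z_N$ is independent of $Y\tilde v$, the first ratio gives
$$\|Z_N^\top Y\tilde v\|_\infty\le\|Y\tilde v\|\sqrt{2\log p}\le(1-\eta/2)\lambda.\tag{20}$$

**Step 3: every maximizer is close to the candidate.** Let $v$ be a maximizer with $\|v\|=1$ and $u^\top v\ge0$. Put $D=\|v(t)\|_1-\|v_S\|_1$, so that $D\ge-o(\sqrt k)$. From $\|Yv\|\ge\|Y\tilde v\|$ and (8),
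$$\sigma(v(t))-\sigma(v_S)\le\mu D+o(\omega).$$
If $D>0$, the left side is at least $\gamma(t)D$. The third ratio and Lemma 2 give $\gamma(t)-\mu\gtrsim\omega/\sqrt k$. Hence $D=o(\sqrt k)$, and then $u^\top v\ge\rho(t)-o(1)$. It follows that
$$(u-ts)^\top v\ge u^\top v-t\tau\ge\|u-ts\|-o(1).$$
Since $\|u-ts\|\gtrsim1$, the difference $\Delta=v-\tilde v$ has norm $o(1)$.

**Step 4: the difference vanishes.** Put $m=-s^\top\Delta$. Feasibility of $v$ gives $\|\Delta_N\|_1\le m\le\sqrt k\|\Delta\|$. Also $2\tilde v^\top\Delta=-\|\Delta\|^2$. By (17) and (20),
$$2\Delta^\top Q\tilde v\le-(n+\nu)\|\Delta\|^2-\eta\lambda m.$$
Squaring (8), and using $\mu\sqrt k\lesssim\sigma(u)$, gives
$$\|Y\Delta\|^2\le n\|\Delta\|^2+\beta^2(u^\top\Delta)^2+O\big(\sigma(u)\|\Delta\|\{\mu m+\sqrt k\|\Delta\|\}\big).$$
The last term is $o(\nu\|\Delta\|^2+\lambda m)$, because $\sigma(u)\mu\lesssim\lambda$ and $\sigma(u)\sqrt k=o(\nu)$. So is the middle term, because
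$$u^\top\Delta=\|u-ts\|\,v(t)^\top\Delta-tm=o(\|\Delta\|)-tm,$$
while $\beta^2t\asymp\lambda$ and $tm=o(1)$. Therefore
$$0\le\|Yv\|^2-\|Y\tilde v\|^2\le-(1-o(1))(\nu\|\Delta\|^2+\eta\lambda m),$$
and $\Delta=0$. Every maximizer is a convex combination of extreme maximizers, which have unit norm. So $\pm\tilde v$ are the only maximizers. □

*Proof of Theorem 4(b).* Suppose a solution $v$ has sign $s$, and take $\tau=\|v\|_1$. Then $\|v\|=1$. Otherwise $v$ could move in both directions $\pm(e_1-e_2)$, along which the objective is almost surely strictly convex. The KKT conditions give (17) and
$$\lambda\ge\|Z_N^\top Yv\|_\infty.$$
Here $\lambda>0$, since $Z_N^\top$ is almost surely injective on the range of $Y_S$.

**Step 1: bounds that hold for all $\tau$.** Almost surely, $s$ is not an eigenvector of $Q_{SS}$ and is orthogonal to none of its eigenspaces. This holds for $M=0$ by rotation invariance, and in general by absolute continuity. Hence $n+\nu$ is not an eigenvalue, and $v$ is proportional to
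$$\operatorname{adj}(Q_{SS}-(n+\nu)I)\,s.$$
This is a polynomial curve in $\nu$ of degree less than $k$, determined by $Y_S$. The same is true of its images under $Y_S$ and $P$.

After common zeros of the coordinates are removed, the directions of such a curve form a spherical curve meeting almost every hyperplane fewer than $k$ times. By Crofton's formula its length is at most $\pi k$. These directions and their negatives therefore have $\varepsilon$-nets of size $O(k/\varepsilon)$.

Let $J$ be the last $\lceil k/\log k\rceil$ coordinates of $S$. We claim that, simultaneously for all multiples $v=x+y$ of points on the curve,
$$\|Z_N^\top Yv\|_\infty\ge(1-o(1))\|Yv\|\sqrt{2\log p},\tag{21}$$
$$\min_{j\in J}y_j\le-(1-o(1))\|y\|\sqrt{2\log k/k}.\tag{22}$$
It suffices to prove these with a small fixed $\varepsilon$ in place of $o(1)$.

For (21), condition on $Y_S$. Each direction fails with probability at most $\exp(-p^\varepsilon)$. A $1/p$-net suffices, since $Z_N^\top$ has norm $O(\sqrt p)$ on the range of $Y_S$.

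For (22), invariance allows us to apply an independent Haar orthogonal map of $L^\perp$. Each direction then has the law of $Pg/\|Pg\|$ with $g\sim N(0,I_k)$. Outside an event of probability $e^{-ck}$, where $c$ depends on $\varepsilon$, we have $\|g\|\le(1+\varepsilon/4)\sqrt k$ and, by (16), $\|g-Pg\|_\infty\lesssim1$. Also $\min_Jg_j\le-(1-\varepsilon/2)\sqrt{2\log k}$ except with probability $\exp(-k^{\varepsilon/2})$. A union bound over a $1/k$-net proves (22).

Since $v$ is positive on $S$, some $j\in J$ satisfies
$$x_j\ge(1-o(1))\|y\|\sqrt{2\log k/k}.\tag{23}$$
By (16), $\|y\|=o(1)$. Moreover $\tau\ge x^\top v/\|x\|_\infty\gtrsim\sqrt k$, and so $\hat\rho:=u^\top v\gtrsim1$. Nothing so far has used the hypothesis on $\Lambda$.

**Step 2: consequences of optimality.** Theorem 2 now applies and gives
$$\sigma(v)-\mu\tau\ge\Pi(\tau)-o(\mu\sqrt k+\omega).\tag{24}$$
Since $\Pi(\tau)\ge\sqrt n$, this forces $\omega\gtrsim\mu\sqrt k$. Hence $\|E\|=o(\beta^2)$, and both $\|Yv\|$ and $\|Yx\|$ equal $(1+o(1))\sigma(v)$. On the other hand, taking $t=u_{\min}/2$ in (4) and using $\Lambda\le1$ gives $\omega\lesssim\sqrt{k\log p}$.

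The vector $v$ is not proportional to $s$. So there are unit vectors $v+\Delta\ne v$ in $\mathbb R^S$, arbitrarily close to $v$, with $s^\top\Delta=0$. They are feasible, and optimality gives $\Delta^\top(Q_{SS}-(n+\nu)I)\Delta\le0$. Thus $\nu\ge-\|E\|$.

**Step 3: recovering the three ratios.** Put $\hat b=\beta^2\hat\rho/\sigma(v)$ and $\hat t=\lambda/(\beta^2\hat\rho)$. By (21),
$$\hat b\,\hat t\ge(1-o(1))\sqrt{2\log p},\tag{25}$$
and so $\hat t\gtrsim k^{-1/2}$. Projecting (17) onto $L$ gives
$$\nu x=\beta^2\hat\rho(u-\hat ts)+e,\qquad e\in L,\quad\|e\|=o(\beta^2).\tag{26}$$
From (18), (23) and $|\nu|\le\nu+2\|E\|$,
$$(\nu+3\|E\|)x_j\ge(1-o(1))\sigma(v)\sqrt{2\log k}.$$
We have $u_j=u_{\min}+o(k^{-1/2})$ on $J$. Substituting (26) and using (16) yields
$$\hat b\,(u_{\min}-\hat t)\ge\sqrt{2\log k}-o(\sqrt{\log p}).\tag{27}$$

Fix a small $\delta$ and let $t=(1-\delta)\hat t$. By (25) and (27), $\hat b(u_{\min}-t)\ge\sqrt{2\log k}$. In particular $t<u_{\min}$.

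Next, $\|v-v(t)\|\lesssim\delta$. For constant $f$ this follows from $\|y\|=o(1)$. Otherwise $\|u-\hat ts\|\gtrsim1$, so (26) and $\nu\ge-\|E\|$ give $\nu\gtrsim\beta^2$. Then (26) places $v$ within $o(1)$ of the direction of $u-\hat ts$, which is within $O(\delta)$ of $v(t)$.

Hence $b(t)=(1+O(\delta))\hat b$, and the first two ratios in (4) are at least $1-O(\delta)$. By (24), Lemma 2 applies with $v'=v$ and penalty $\mu$, so the third is at least $1-O(\sqrt\delta)$. For small $\delta$ this contradicts $\limsup\Lambda<1$. □

*Proof of Corollary 2.* A penalized maximizer $v$ solves (2) with $\tau=\|v\|_1$, as in Proposition 2 of Gaynanova et al. (2017). Suppose it has sign $s$. Step 1 of the last proof gives $\|v-u\|=o(1)$, so $\tau=(1+o(1))\sqrt k$. The penalized KKT conditions and (21) give
$$\lambda\ge(1-o(1))\,q\|Yv\|^{q-1}\sqrt{2\log p}.$$
Comparison with $e_p$ and convexity give
$$\lambda(\tau-1)\le\|Yv\|^q-\|Ye_p\|^q\le q\|Yv\|^{q-1}(\|Yv\|-\|Ye_p\|).$$
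By (8), the last difference is at most $h(1)+O(\sqrt k)$. Hence $h(1)\ge(1-o(1))\sqrt{2k\log p}$, contrary to the hypothesis. □

*Proof of Corollary 3.* Condition on the scores, so that $\beta^2=n\theta(1+o(1))$. Then $h(1)\sim\sqrt n(\sqrt{1+\theta}-1)$ and $\omega\sim\sqrt n\,\theta/\sqrt{1+\theta}$. By (5), $(\lambda_0/\mu)^2\sim n/n_{\rm est}$ and $\Lambda^2\sim n/n_{\rm sel}$. Apply Theorems 3 and 4, noting that $n\le n_{\rm est}$ implies $n=O(k\mu^2)$. □
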